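# Transfer Beyond the Reference Support for Schrödinger Bridges with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost transfer asks whether one entropic optimal coupling, generated by an unknown cost, determines the optimal couplings of other marginals. For arbitrary smooth costs, nothing can be learned outside the reference support. We show that Schrödinger bridge costs behave differently. Let the cost come from a Langevin diffusion with unknown smooth potential and unknown noise level, on $\mathbb R^d$, a convex body or a complete manifold. Suppose that the supports of the two reference marginals share an open set, however small, and that the potential is generic on that set. Then the reference coupling determines the optimal coupling of every pair of marginals. No analyticity is assumed, and the potential is arbitrary elsewhere. On closed manifolds we also prove a statistical dichotomy. The minimax transfer error decays polynomially in the sample size if the two reference supports together cover the space, and at best logarithmically otherwise. A logarithmic rate is attained on spheres of dimension at least three.

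## 1 Introduction

A Schrödinger bridge connects two distributions by the smallest change, in relative entropy, of a prior diffusion [16]. Its endpoint law solves an entropic optimal transport (EOT) problem whose cost is a multiple of the negative log transition density of the prior. The cost thus encodes the dynamics of the system under study, and these are often unknown.

Debouchage, Wang, Ren and Buet-Golfouse [6] propose to replace knowledge of the cost by samples from one reference coupling, and to transfer that coupling to new marginals. Their aim is to reach marginals outside the reference support. Their convergence theorem, however, assumes a reference density bounded below on the whole product space. It leaves open whether the data determine anything beyond the support.

At first sight they should not, since a smooth potential can be changed freely in regions that no sample visits. But the paths joining observed endpoints do enter those regions. We prove that, for a generic potential, the trace they leave on the coupling determines the whole cost.

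**Contributions.**

- **Transfer beyond the support.** A coupling on an arbitrarily small patch determines all other couplings. The genericity condition involves only the potential on the patch and serves every noise level at once (Theorem 6.1).
- **Guarantees without genericity.** Transfer holds for all analytic models on closed manifolds and all quadratic potentials on $\mathbb R^d$. For every smooth potential, any remaining ambiguity is described by at most $d(d+2)$ numbers.
- **The role of overlap.** Transfer can fail when the two reference marginals have disjoint supports (Proposition 5.2).
- **The price of extrapolation.** Polynomially many samples suffice exactly when the two overlapping supports cover the space (Theorem 6.3).

## 2 Related Work

**Cost transfer and inverse optimal transport.** The transfer problem is taken from [6], which bounds the discretization error of a tilting scheme. Cost recovery is studied in a Bayesian setting in [21], from families of transport problems in [12], and through the curvature of the transport functional in [20], with statistical guarantees for bilinear costs. **These results do not recover a nonparametric, non-analytic cost away from the observed region.**

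**Diffusions observed at one time lag.** Gobet, Hoffmann and Reiß [11] treat scalar diffusions. Nickl [18] recovers a multidimensional diffusivity from the transition operator at one time. These works observe the true transitions on the whole domain. An entropic coupling gives the transition density only on its support, and only up to unknown factors $a(x)b(y)$.

**Inverse problems with local data.** Albeverio and Marinelli [2] recover a drift from transition densities known outside a domain, using arbitrarily short times. The closest result is that of Feizmohammadi, Ghosh, Krupchyk and Uhlmann [10, Theorem 1.5], building on [13]: the heat kernel on $U\times U$, known exactly and at all times, determines a complete manifold. We take the metric as given and seek the drift. **Our data consist of one unknown time and carry unknown factors.**

**Borrowed tools.** Our last step is the boundary control method [4, 14], written with distance functions as multiplication operators, as in [5]. Generating time derivatives by powers of a locally known operator is a device used in [10]. Commutators of differential operators that pass through a kernel appear in the bispectral problem [8]. The rates use ideas from the Calderón problem [3, 17, 22], whose statistical version also has logarithmic rates [1]. The main new step is to remove the unknown factors and read the generator from the coupling.

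## 3 Preliminaries

### 3.1 Entropic Optimal Transport

The state space $\mathcal X$ has dimension $d\ge2$. It is either a connected complete Riemannian manifold without boundary, or a compact convex body in $\mathbb R^d$ with smooth boundary. A *closed* manifold is compact without boundary. All marginals are compactly supported probability measures.

For a continuous cost $c$, the functional $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$ has a unique minimizer over the couplings of $(\mu,\nu)$. It is the unique coupling of the form
$$d\pi=e^{f(x)+g(y)-c(x,y)/\varepsilon}\,d\mu\,d\nu, \tag{3.1}$$
and $f,g$ can be taken continuous [19]. Adding a function of $x$ or of $y$ to the cost does not change it.

### 3.2 Diffusion Costs

A *model* is a pair $(V,\varepsilon)$ with $V\in C^\infty(\mathcal X)$ and $\varepsilon>0$. Its prior is
$$dX_t=-\tfrac\varepsilon2\nabla V(X_t)\,dt+\sqrt\varepsilon\,dW_t,$$
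reflected at the boundary and killed if it explodes. Its cost is $c=-\varepsilon\log k$, where $k$ is the transition density at time one. We write $\pi_{V,\varepsilon}(\mu,\nu)$ for the optimal coupling.

Conjugating the generator gives a nonnegative self-adjoint operator on $L^2(\mathcal X)$,
$$H=-e^{-V/2}(\Delta-\nabla V\cdot\nabla)e^{V/2}=-\Delta+q,\qquad q=q_V=\tfrac14|\nabla V|^2-\tfrac12\Delta V.$$
Let $p_t$ be the kernel of $e^{-tH}$, and put $T=\varepsilon/2$ and $p=p_T$. Then $k(x,y)=e^{V(x)/2}p(x,y)e^{-V(y)/2}$, so $p$ can replace $e^{-c/\varepsilon}$ in (3.1). Objects attached to a second model carry a tilde.

## 4 Method: Transfer by Continuation

### 4.1 Problem Setup

We observe $\pi'=\pi_{V,\varepsilon}(\mu',\nu')$. The supports $S_1,S_2$ of $\mu',\nu'$ both contain a nonempty connected open subset $U$ of the interior of $\mathcal X$.

A model $(\tilde V,\tilde\varepsilon)$ is *compatible* if it produces the same $\pi'$. We say that *transfer holds* if every compatible model satisfies
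$$\pi_{\tilde V,\tilde\varepsilon}(\mu,\nu)=\pi_{V,\varepsilon}(\mu,\nu)\qquad\text{for all }\mu,\nu .$$

**Remark 4.1 (Why structure is needed).** An exact tilt never enlarges a support. Moreover, a smooth bump added to a general cost outside $S_1\times S_2$ changes other couplings and leaves $\pi'$ unchanged. Any guarantee beyond the support must therefore restrict the cost class.

### 4.2 Reading the Generator from the Coupling

Subscripts indicate the variable in which an operator acts. The heat equation in each variable gives
$$H_xp=H_yp. \tag{4.1}$$
This identity contains no time derivative, so it constrains a single coupling.

For a compatible model, (3.1) and the symmetry of both kernels give a smooth function $\phi$ with
$$\tilde p(x,y)=e^{\phi(x)+\phi(y)}p(x,y)\quad\text{on }U\times U. \tag{4.2}$$
Subtracting the identities (4.1) for the two models shows that the first-order operator
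$$D=e^{-\phi}\tilde He^{\phi}-H=-2\nabla\phi\cdot\nabla+\big(\tilde q-q-\Delta\phi-|\nabla\phi|^2\big) \tag{4.3}$$
satisfies $D_xp=D_yp$ on $U\times U$.

**Definition 4.2.** Let $\mathcal S$ be the space of real differential operators $D$ on $U$, of order at most one and with continuous coefficients, such that $D_xp=D_yp$. The model is *rigid on $U$* if $\mathcal S$ contains only the constants.

The factors in (4.2) merely conjugate $\mathcal S$. Rigidity is therefore a property of the observed coupling.

**Proposition 4.3 (Continuation).** We have $\dim\mathcal S\le(d+1)^2$. If the operators (4.3) of two compatible models differ by a constant, then the models have the same noise level and their operators $H$ differ by a constant. In particular, transfer holds for every rigid model.

The proof is in Appendix B. Once $H$ is known on $U$, its powers give the kernel on $U\times U$ at all times, and this determines $H$ everywhere.

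### 4.3 The Estimator

For the statistical results, $\varepsilon$ is known and is dropped from the notation.

**Algorithm 1 (Transfer through the generator).** The input is $n$ independent pairs from $\pi'$ and a class $\mathcal V$ of potentials.

1. Form the empirical coupling $\hat\pi_n$ and its marginals $\hat\mu,\hat\nu$.
2. Choose $\hat V$ in a countable dense subset of $\mathcal V$ to minimize $W_1(\pi_{\hat V}(\hat\mu,\hat\nu),\hat\pi_n)$ up to $1/n$.
3. For any new marginals, return $\pi_{\hat V}(\mu,\nu)$.

## 5 Examples

### 5.1 E1: Brownian and Ornstein–Uhlenbeck Priors

These models are not rigid. For instance, moving the centre of an Ornstein–Uhlenbeck process changes no coupling. Transfer still holds against all smooth competitors.

**Proposition 5.1.** If $\mathcal X=\mathbb R^d$ and $V$ is a polynomial of degree at most two, then transfer holds.

### 5.2 E2: Disjoint Reference Supports

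**Proposition 5.2.** Fix $\varepsilon>0$ and two opposite caps of radius $\pi/3$ in the unit sphere. There are two potentials, both rigid on each cap, which give the same coupling whenever $\mu'$ is supported in one cap and $\nu'$ in the other. They give different couplings for uniform marginals.

Thus the common open set cannot be dropped from Proposition 4.3. Both examples are proved in Appendix D.

## 6 Theoretical Guarantees

**Theorem 6.1 (Transfer Beyond the Support).** There is a set $\mathcal E\subset C^\infty(U)$, depending only on $\mathcal X$ and $U$, for which the following hold.

1. If $V|_U\notin\mathcal E$, then for every $\varepsilon>0$ the model is rigid on $U$ and transfer holds. The reference coupling also determines $\varepsilon$. If $\mathcal X$ is compact, it determines $\nabla V$ everywhere.
2. The set $\mathcal E$ is meagre. Moreover, there is an integer $k(d)$ with the following property. Let $\mathcal P\subset C^\infty(U)$ be a finite-dimensional space realizing all $k(d)$-jets at every point, such as the polynomials of that degree in a chart. Then for every $V_0\in C^\infty(U)$, we have $V_0+v\notin\mathcal E$ for Lebesgue-almost every $v\in\mathcal P$.
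3. If $\mathcal X$ is a closed real-analytic Riemannian manifold, the conclusions of part 1 hold for every real-analytic $V$. If $\mathcal X$ is closed and $U=\mathcal X$, they hold for every smooth $V$.
4. For every $V$, there is a map from the compatible models to $\mathbb R^{d(d+2)}$ such that models with the same image have the same couplings for all marginals.

Part 1 places no condition on $V$ outside $U$ other than smoothness, and none on the competing model.

**Assumption 6.2 (Sampling).** The manifold $\mathcal X$ is closed, and $U$ is a small ball with $\bar U\subset S_1\cap S_2$. Each reference marginal gives mass at least $c_0r^d$ to every ball of radius $r\le1$ centred in its support. The class of potentials is
$$\mathcal V=\{V\in C^\infty(\mathcal X):\|V-V_0\|_{C^s}\le\rho\},$$
where $s\ge4$ is an integer, $V_0$ is rigid on $U$, and $\rho>0$ is sufficiently small.

On a sphere or a flat torus one may take $V_0=0$. Define the minimax transfer error
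$$R_n=\inf_{\hat\pi}\ \sup_{V\in\mathcal V}\ \mathbb E\,\sup_{\mu,\nu}W_1\big(\hat\pi(\mu,\nu),\pi_V(\mu,\nu)\big),$$
where the infimum runs over all procedures based on $n$ reference samples.

**Theorem 6.3 (The Price of Extrapolation).** Under Assumption 6.2, $R_n\to0$. There are positive constants $a,A,c,C$ such that, for $n\ge2$:

1. If $S_1\cup S_2=\mathcal X$, then $R_n\le Cn^{-a}$.
2. If $S_1\cup S_2\ne\mathcal X$, then $R_n\ge c(\log n)^{-A}$.
3. If $\mathcal X$ is the unit sphere and $d\ge3$, then $R_n\le C(\log n)^{-1/(4d+4)}$.

Algorithm 1 attains the upper bounds, even in total variation. The lower bound already holds for uniform target marginals.

On such a sphere, if the supports miss an open set, the sample size $n(\delta)$ needed for accuracy $\delta$ therefore satisfies $\log\log n(\delta)\asymp\log(1/\delta)$. Part 1 allows the reference coupling to vanish on a large part of $\mathcal X\times\mathcal X$. It requires only that every region contain one of the two endpoints with positive probability.

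## 7 Conclusion

For diffusion costs, the extrapolation sought in [6] is possible. One generic local coupling contains enough information to recover the cost everywhere. The number of samples needed depends on whether the two reference marginals together cover the space. If they do not, no algorithm has a polynomial rate, including path-wise tilting.

**Discussion: Limitations.** We do not know whether transfer can fail for some exceptional smooth potential with overlapping supports. Outside the cases treated above, we prove only that the ambiguity is finite-dimensional. The drift is a gradient and the metric is known. The exponents in Theorem 6.3 are not optimized, and the logarithmic upper bound is proved only on spheres. We make no claim about the running time of Algorithm 1.

---

## A Standard Facts & Proof Outline

Appendix B proves Proposition 4.3. Appendix C proves Theorem 6.1, Appendix D treats the examples, and Appendix E proves Theorem 6.3.

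A *Schrödinger operator* is a self-adjoint realization of $-\Delta+q$ that is bounded below, with $q$ real and smooth. If there is a boundary, it carries a smooth Robin condition. We use three standard facts.

**(F1)** The heat kernel is smooth, positive and symmetric. It is analytic in $t>0$, together with its spatial derivatives. Near the interior diagonal it has the usual differentiable short-time expansion. In particular, $p_t(x,x)\sim(4\pi t)^{-d/2}$.

**(F2)** The wave equation for $H$ has propagation speed at most one. By Tataru's theorem [23, 14], if $\cos(\tau\sqrt H)h$ vanishes on an interior ball $B(z,r)$ for $|\tau|<t$, then $h=0$ on $B(z,r+t)$. Together these give
$$\overline{\operatorname{span}}\{\cos(\tau\sqrt H)f:\ |\tau|<t,\ f\in L^2(B(z,r))\}=L^2(B(z,r+t)). \tag{A.1}$$

**(F3)** On a closed manifold, Gaussian upper bounds and Weyl's law hold. The Feynman–Kac formula gives $|\log p_t-\log\tilde p_t|\le t\|q-\tilde q\|_\infty$.

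On a closed manifold, (F2), (F3), time analyticity and the leading diagonal asymptotics remain valid for continuous $q$. So do the proofs of Lemmas B.3 and B.4.

## B From One Patch to the Whole Space

**Lemma B.1 (Independence).** Let $x$ be an interior point and $O$ a nonempty open set. For every $k$, the $k$-jets at $x$ of the functions $p(\cdot,y)$, $y\in O$, span the space of $k$-jets.

*Proof.* Suppose that a linear functional $\Lambda$ on $k$-jets annihilates them. Put $h_t(y)=\Lambda(p_t(\cdot,y))$. By elliptic regularity, $h_t\in L^2$ and $\langle h_t,f\rangle=\Lambda(e^{-tH}f)$. Also $h_{t+t'}=e^{-t'H}h_t$.

Since $H$ is local, $\partial_t^jh_t|_{t=T}=(-H)^jh_T$ vanishes on $O$ for all $j$. By analyticity, $h_t=0$ on $O$ for all $t>0$. Uniqueness of Laplace transforms then shows that each $h_t$ is orthogonal to $F(H)L^2(O)$ for every bounded Borel function $F$. By (A.1), $h_t=0$. Letting $t\to0$ gives $\Lambda(f)=0$ for every test function $f$. ∎

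Let $\mathcal A_k$ be the space of pairs $(P,Q)$ of differential operators on $U$, of order at most $k$ and with continuous coefficients, such that $P_xp=Q_yp$.

**Lemma B.2 (Finite Dimension).** The elements of $\mathcal A_k$ have smooth coefficients, and $\dim\mathcal A_k\le\binom{d+k}{k}^2$. If $P$ vanishes on a nonempty open set, then $P=Q=0$.

*Proof.* If $P=0$ on an open set $O$, then $Q_yp(x,y)=0$ for $x\in O$ and $y\in U$. Lemma B.1 gives $Q=0$, and then $P=0$.

Fix $x_0\in U$ and put $m=\binom{d+k}{k}$. Choose $y_1,\dots,y_m\in U$ such that the $k$-jets of $p(\cdot,y_j)$ form a basis at $x_0$, hence near $x_0$. The equations $P_xp(x,y_j)=Q_yp(x,y_j)$ determine $P$ near $x_0$ from the $m^2$ coefficients of $Q$ at the points $y_j$. This gives the dimension bound and the smoothness of $P$. The smoothness of $Q$ follows by symmetry. ∎

In particular, rigidity on an open subset of $U$ implies rigidity on $U$.

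The next lemma is classical in substance. We include the short proof available when the metric is known.

**Lemma B.3 (Boundary Control).** If two Schrödinger operators satisfy $p_t=\tilde p_t$ on $U\times U$ for all $t>0$, then $H=\tilde H$.

*Proof.* We work in real $L^2$. The spectral measures of $H$ and $\tilde H$ agree on pairs of vectors in $L^2(U)$. Hence
$$J:F(H)f\mapsto F(\tilde H)f,\qquad f\in L^2(U),\ F\text{ bounded Borel},$$
extends linearly to an isometry. By (A.1) it extends to a unitary operator on $L^2(\mathcal X)$. It intertwines $H$ and $\tilde H$ and fixes $L^2(U)$.

Again by (A.1), $J$ maps $L^2(B(z,R))$ onto itself for all $z\in U$ and $R>0$. It therefore commutes with multiplication by bounded Borel functions of $d(z,\cdot)$.

These distance functions separate points. Indeed, suppose that $d(z,x)=d(z,x')$ for all $z\in U$. Choose $z\in U$ outside the cut loci of $x$ and $x'$. Then
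$$x=\exp_z\big(-\tfrac12\nabla_zd(z,x)^2\big)=x'.$$
A countable dense set of centres $z$ also separates points, so the corresponding functions generate the Borel $\sigma$-field.

It follows that $J$ commutes with all of $L^\infty$, and is multiplication by a function $\omega$ with values $\pm1$. It maps test functions into $\operatorname{Dom}\tilde H$, so $\omega\in W^{1,2}_{\rm loc}$. Thus $\omega$ is constant, and it equals one on $U$. ∎

**Lemma B.4 (One Time Suffices).** Suppose that $\tilde q=q+\beta$ on $U$ and $\tilde p_{\tilde T}=\kappa p_T$ on $U\times U$, for constants $\beta$ and $\kappa>0$. Then $\tilde T=T$ and $\tilde H=H+\beta$.

*Proof.* Apply powers of $\tilde H=H+\beta$ in the variable $x\in U$. Time analyticity gives
$$\tilde p_{\tilde T+t}=\kappa e^{-\beta t}p_{T+t}\quad\text{on }U\times U,\qquad t>-\min(T,\tilde T).$$
Both sides must blow up on the diagonal at the same time, so $\tilde T=T$. Comparing leading coefficients gives $\kappa e^{\beta T}=1$. Lemma B.3 now applies to $\tilde H$ and $H+\beta$. ∎

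*Proof of Proposition 4.3.* The dimension bound is Lemma B.2 with $k=1$. Suppose that two compatible models have operators $D_1,D_2$ that differ by a constant. By (4.3) and connectedness, $\phi_1-\phi_2$ and $q_1-q_2$ are constant on $U$. Lemma B.4 applies. The two kernels are then proportional everywhere, so they give the same couplings. Finally, the true model corresponds to $D=0$. ∎

## C Rigidity

### C.1 Non-rigid Potentials Are Exceptional

**Lemma C.1.** There are a manifold $\Theta$, whose dimension $N_d$ depends only on $d$, and smooth families of curves $\gamma_\theta(t)\in\mathcal X$ and real functions $Q_\theta(t)$ with the following properties. They are defined near $\Theta\times\{0\}$, they depend only on $\mathcal X$, and $\dot\gamma_\theta(0)\ne0$. If any model $(V,\varepsilon)$ is not rigid on $U$, then for some $\theta$,
$$\gamma_\theta(0)\in U,\qquad q_V(\gamma_\theta(t))=Q_\theta(t)\quad\text{near }t=0. \tag{C.1}$$

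*Proof.* Let $D=X+m\in\mathcal S$ be nonconstant, with $X$ a vector field and $m$ a function. If $X$ vanished identically, the equation $D_xp=D_yp$ would make $m$ constant. So $X(x_0)\ne0$ at some $x_0\in U$.

**A commutator relation.** Write $\operatorname{ad}_DP=[D,P]$. This operation preserves the operators of order at most two, and
$$[D_x-D_y,\,P_x-Q_y]=[D,P]_x+[D,Q]_y .$$
Starting from (4.1), we obtain $(\operatorname{ad}_D^jH,(-1)^j\operatorname{ad}_D^jH)\in\mathcal A_2$ for every $j$.

Put $N=\binom{d+2}{2}^2$. By Lemma B.2, the first $N+1$ of these pairs are linearly dependent. Applying $\operatorname{ad}_D$ to the dependence as often as needed gives constants $c_j$ with
$$\operatorname{ad}_D^NH=\sum_{j<N}c_j\operatorname{ad}_D^jH. \tag{C.2}$$

**An ordinary differential equation.** Choose coordinates $(t,z)$ centred at $x_0$ in which $X=\partial_t$. Choose locally a smooth $w>0$ with $Dw=0$, so that $w^{-1}Dw=\partial_t$. By (C.2), each coefficient of $L=w^{-1}Hw$ solves
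$$\partial_t^Nu=\sum_{j<N}c_j\partial_t^ju. \tag{C.3}$$
So does each partial derivative of each coefficient.

Let $\mathbf j(t)$ list the coefficients of $L$ and their derivatives up to order two at $(t,0)$. By (C.3), $\mathbf j(t)$ is a smooth function of $t$, of the $c_j$, and of the initial values $\mathbf j(0),\dots,\mathbf j^{(N-1)}(0)$. The number of these parameters depends only on $d$.

**Recovering the potential along the curve.** The second-order coefficients of $L$ give the metric in these coordinates. Write $L=-\Delta-2b\cdot\nabla+e$. Then $b=\nabla\log w$ and
$$q=e+\operatorname{div}b+|b|^2.$$
Thus $q(t,0)$ and the Christoffel symbols $\Gamma_{ij}^k(t,0)$ are universal rational functions of $\mathbf j(t)$. They are regular wherever the leading coefficient matrix is negative definite.

**Recovering the curve.** Along the curve $\gamma(t)=(t,0)$, the coordinate frame $(E_i)$ satisfies
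$$\dot\gamma=E_1,\qquad \nabla_{\dot\gamma}E_i=\sum_k\Gamma_{1i}^k(t,0)E_k. \tag{C.4}$$
This is an ordinary differential equation on the frame bundle of the interior of $\mathcal X$.

Let $\theta$ consist of the $c_j$, the initial values for $\mathbf j$, and an initial frame. Require the leading matrix in $\mathbf j(0)$ to be negative definite. These parameters form the manifold $\Theta$. For any $\theta$, solve (C.3), define $Q_\theta$ by the rational formula for $q$, and define $\gamma_\theta$ by (C.4). The parameter coming from $D$ satisfies (C.1). ∎

*Proof of Theorem 6.1, parts 1, 2 and 4.* Let $\Theta_U=\{\theta:\gamma_\theta(0)\in U\}$, and define
$$G(\theta,V)=\Big(\partial_t^j\big(q_V\circ\gamma_\theta-Q_\theta\big)(0)\Big)_{0\le j\le N_d}\in\mathbb R^{N_d+1}.$$
Let $\mathcal E$ be the set of $V\in C^\infty(U)$ such that $G(\theta,V)=0$ for some $\theta\in\Theta_U$.

Lemma C.1 and Proposition 4.3 give rigidity, transfer and $\tilde\varepsilon=\varepsilon$ in part 1. If $\mathcal X$ is compact, then $e^{-V/2}$ spans the ground state of $H$. Hence $\tilde H=H+\beta$ implies that $\tilde V-V$ is constant.

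For part 2, take $k(d)=N_d+2$. The derivative of $V\mapsto q_V$ is
$$v\mapsto-\tfrac12(\Delta-\nabla V\cdot\nabla)v.$$
By local solvability of elliptic equations, it maps $k(d)$-jets onto $N_d$-jets. Restriction of jets to a regular curve is also onto. Therefore $(\theta,v)\mapsto G(\theta,V_0+v)$ is a submersion on $\Theta_U\times\mathcal P$. Its zero set is empty or a manifold of dimension $\dim\mathcal P-1$. The projection of this set to $\mathcal P$ is Lebesgue-null.

In particular, $\mathcal E$ has empty interior. (A suitable $\mathcal P$ always exists: use polynomials in an embedding of $U$ into a Euclidean space.) Exhausting $\Theta_U$ by compact sets writes $\mathcal E$ as a countable union of closed sets, so it is meagre.

For part 4, send a compatible model to the class of its operator (4.3) in $\mathcal S/\mathbb R$, and use Proposition 4.3. ∎

### C.2 Closed Manifolds

*Proof of Theorem 6.1, part 3.* It suffices to prove rigidity.

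**The case $U=\mathcal X$.** Let $D\in\mathcal S$ have vector field $X$. Write $D=B+m$, where $B$ is formally antisymmetric and $m$ is a function. The identity $D_xp=D_yp$ reads
$$(B+m)e^{-TH}=e^{-TH}(-B+m).$$
In an orthonormal eigenbasis $He_k=\lambda_ke_k$, this becomes
$$B_{jk}\big(e^{-T\lambda_j}+e^{-T\lambda_k}\big)=m_{jk}\big(e^{-T\lambda_j}-e^{-T\lambda_k}\big).$$
So $|B_{jk}|\le|m_{jk}|$, and $\|Be_k\|\le\|m\|_\infty$. Since $B-X$ is a bounded function, $\|Xe_k\|$ is bounded in $k$. The left side of
$$\sum_ke^{-t\lambda_k}\|Xe_k\|^2=\int (X_xX_yp_t)(x,x)\,dx=\frac{(4\pi t)^{-d/2}}{2t}\Big(\int|X|^2+o(1)\Big)$$
is therefore $O(t^{-d/2})$ as $t\to0$. This forces $X=0$, so $D$ is constant.

**The analytic case.** The kernel $p$ and its derivatives are analytic in each variable. This follows from the Kotake–Narasimhan theorem [15]: for an analytic elliptic operator of order two, the bounds $\|H^ju\|\le C^{j+1}(2j)!$ imply that $u$ is analytic.

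By Lemma B.1 and compactness, there is a finite set $Y\subset U$ such that the 1-jets of $p(\cdot,y)$, $y\in Y$, span at every point of $\mathcal X$. Given $D\in\mathcal S$, define $\hat D$ at each $x\in\mathcal X$ as the unique least-squares solution of
$$\hat D_xp(x,y)=D_yp(x,y),\qquad y\in Y.$$
Then $\hat D$ is analytic and equals $D$ on $U$. The function $(\hat D_x-\hat D_y)p$ is analytic in each variable and vanishes on $U\times U$, so it vanishes everywhere. By the first case, $\hat D$ is constant. ∎

### C.3 Stability of Rigidity

Write $\|D\|_K$ for the supremum norm of the coefficients of $D$ on $K$.

**Lemma C.2.** Let $\mathcal X$ be closed and let $V_0$ be rigid on a small ball $U$. For all kernels $p$ in a $C^1$-neighbourhood of $p_{V_0}$, and all first-order operators $D$ with coefficients continuous on $\bar U$,
$$\inf_{\beta\in\mathbb R}\|D-\beta\|_{\bar U}\le C\sup_{\bar U\times\bar U}|(D_x-D_y)p|.$$

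*Proof.* First take $p=p_{V_0}$. Choose a finite set $Y\subset U$ as above, so that
$$|D(x)|\le C\max_{y\in Y}|D_xp(x,y)|\qquad(x\in\mathcal X). \tag{C.5}$$
It follows that
$$\|D\|_{\bar U}\le C\sup_{\bar U\times\bar U}|(D_x-D_y)p|+C\|D\|_Y .$$

If the lemma failed, there would be a bounded sequence $D_n$ at distance one from the constants, with $((D_n)_x-(D_n)_y)p\to0$. A subsequence converges on $Y$, so by the last inequality it is Cauchy. Its limit is a nonconstant element of $\mathcal S$, a contradiction.

Replacing $p_{V_0}$ by $p$ changes the right side of the lemma by at most $C\|p-p_{V_0}\|_{C^1}\inf_\beta\|D-\beta\|_{\bar U}$. This term can be absorbed. ∎

## D Proofs for the Examples

*Proof of Proposition 5.1.* We may take $U$ to be a ball. By Mehler's formula and (4.2), a compatible kernel has the form
$$\tilde p=e^{\phi(x)+\phi(y)+x\cdot By}\quad\text{on }U\times U,$$
where $B$ is the constant, positive definite mixed Hessian of $\log p$. By (4.1), the function
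$$\tilde q(x)-\Delta\phi(x)-|\nabla\phi(x)+By|^2$$
is symmetric in $(x,y)$. Mixed derivatives give $\nabla^2\phi(x)B=B\nabla^2\phi(y)$. So $\phi$ is quadratic, and $\tilde q$ agrees on $U$ with a polynomial $q_0$ of degree at most two.

For exponentials of quadratic polynomials in $(x,y)$, the equation $\partial_tK=(\Delta_x-q_0)K$ is a polynomial ordinary differential equation for the coefficients. Its solution starting from $\tilde p$ has the same Taylor series at $\tilde T$ as $\tilde p_t$. By time analyticity, $\log\tilde p_t$ is quadratic on $U\times U$ for every $t>0$. Let $K_t$ be the resulting extension to $\mathbb R^{2d}$. It solves the same equation.

By (F1), the coefficients of $\log K_t+\frac d2\log(4\pi t)+|x-y|^2/(4t)$ tend to zero as $t\to0$. Let $M_t$ be the Mehler kernel of $q_0$, which exists for small $t$. For such $t$, integration by parts shows that the Gaussian integral
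$$\int M_{t-r}(x,z)K_r(z,y)\,dz$$
does not depend on $r\in(0,t)$. Its two limits give $M_t=K_t$.

If $q_0$ had a strictly concave direction, the mixed Hessian of $\log M_t$ would have a pole at a positive time. This contradicts the analyticity of $\log\tilde p_t$. If $q_0$ were convex but unbounded below, $\log M_t(x,x)$ would grow like $t^3$. This is impossible because $\tilde p_t(x,x)$ is nonincreasing.

So $q_0$ is bounded below, and Lemma B.3 gives $\tilde q=q_0$ everywhere. Hence $\log\tilde p$ is globally quadratic with mixed Hessian $B$, and all couplings agree. ∎

*Proof of Proposition 5.2.* Let $V$ depend only on the colatitude $\vartheta$ and be supported in $(\pi/3,2\pi/3)$. Choose it so that $\tilde V(\vartheta)=V(\pi-\vartheta)$ differs from $V$.

Fix $\lambda>0$ and separate variables. In each sector of spherical harmonics, the Green function of $H+\lambda$ is
$$\frac{u_N(\vartheta)u_S(\vartheta')}{\mathcal W}\quad(\vartheta<\vartheta'),\qquad \mathcal W=\sin^{d-1}\vartheta\,(u_N'u_S-u_Nu_S').$$
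Here $u_N,u_S$ are the solutions regular at the two poles. Normalize them so that $u_N=u_0$ on the northern cap and $u_S=u_0(\pi-\cdot)$ on the southern cap, where $u_0$ is a fixed regular solution for $V=0$.

The corresponding solutions for $\tilde V$ are $u_S(\pi-\cdot)$ and $u_N(\pi-\cdot)$. They have the same normalizations and the same Wronskian. Thus the resolvents agree between the caps for all $\lambda>0$, and so do the heat kernels. The reference couplings therefore agree.

The couplings of uniform marginals differ, by Theorem 6.1(3) with $U=\mathcal X$. If $V$ is small, both models are rigid on each cap. This follows from Theorem 6.1(3) at $V=0$ and Lemma C.2. ∎

## E Statistical Analysis

Constants $c,C>0$ may change from line to line and are uniform over $\mathcal V$. The functions $q_V$ are bounded in $C^2$. Schauder estimates for eigenfunctions and (F3) show that $\log p_V$ is bounded in $C^3(\mathcal X\times\mathcal X)$. By (F3) and interpolation, $p_V$ is close to $p_{V_0}$ in $C^1$ when $\rho$ is small. So Lemma C.2 and (C.5) hold uniformly.

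### E.1 Stability of the Reference Coupling

**Lemma E.1.** Let $\delta=W_1(\pi_V(\mu',\nu'),\pi_{\tilde V}(\mu',\nu'))$. Put $\Omega=\mathcal X$ if $S_1\cup S_2=\mathcal X$, and $\Omega=\bar U$ otherwise. There are $\beta,\kappa$ with $|\beta|+|\log\kappa|\le C$ such that
$$|\tilde q-q-\beta|\le C\delta^c\ \text{ on }\Omega,\qquad |\tilde p-\kappa p|\le C\delta^c\ \text{ on }U\times U. \tag{E.1}$$

*Proof.* Let $r,\tilde r$ be the two densities with respect to $\mu'\otimes\nu'$. The marginal equations for (3.1) show that their logarithms are uniformly bounded and Lipschitz. Hence
$$\int(r-\tilde r)^2\,d\mu'\,d\nu'=\int(r-\tilde r)\,d(\pi_V-\pi_{\tilde V})\le C\delta.$$
The lower mass bound then gives $|\log r-\log\tilde r|\le C\delta^{1/(2d+2)}$ on $S_1\times S_2$.

Fix $o\in U$ and put
$$\Phi=\log(\tilde p/p),\qquad \phi=\Phi(\cdot,o)-\tfrac12\Phi(o,o),\qquad E(x,y)=\Phi(x,y)-\phi(x)-\phi(y).$$
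The function $E$ is the alternating sum of $\Phi$ at $(x,y),(x,o),(o,y),(o,o)$. The potentials in (3.1) cancel in such a sum. Thus $|E|\le C\delta^c$ on $S_1\times S_2$, and by symmetry on $\Omega\times\bar U$. Interpolation with the $C^3$ bound gives $\|E\|_{C^2(\Omega\times\bar U)}\le C\delta^c$.

Define $D$ by (4.3). The operator $(H+D)_x-(H+D)_y$ annihilates $pe^E$, so $|(D_x-D_y)p|\le C\delta^c$ on $\Omega\times\bar U$. Lemma C.2 gives $\|D-\beta\|_{\bar U}\le C\delta^c$ for some bounded $\beta$. Applying (C.5) to $D-\beta$ extends this bound to $\Omega$.

In particular, $|\nabla\phi|\le C\delta^c$ on $\Omega$. Interpolation gives the same type of bound for $\Delta\phi$. Now (E.1) follows from (4.3), with $\kappa=e^{2\phi(o)}$. ∎

### E.2 Consistency and the Polynomial Rate

Let $\pi,\tilde\pi$ be the couplings of two models for the same marginals $\mu,\nu$. By (3.1) and Pinsker's inequality, for any $\beta$,
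$$4\|\pi-\tilde\pi\|_{\rm TV}^2\le \mathrm{KL}(\pi|\tilde\pi)+\mathrm{KL}(\tilde\pi|\pi)=\int(\Phi+T\beta)\,d(\tilde\pi-\pi).$$
Together with (F3), this gives
$$\|\pi-\tilde\pi\|_{\rm TV}\le\tfrac12\sup_{\operatorname{supp}\mu\times\operatorname{supp}\nu}|\Phi+T\beta|\le\tfrac T2\|\tilde q-q-\beta\|_\infty. \tag{E.2}$$

Let $\mathfrak m(\delta)$ be the supremum of $\inf_\beta\|\tilde q-q-\beta\|_\infty$ over pairs in $\mathcal V$ whose reference couplings are within $\delta$ in $W_1$. This function is bounded.

Put $\delta_n=W_1(\hat\pi_n,\pi')$. Since $2d>2$, we have $\mathbb E\delta_n\le Cn^{-1/(2d)}$ [7]. For uniformly Lipschitz costs on a bounded space, the entropic coupling is uniformly $\frac12$-Hölder in its marginals for $W_1$ [9]. The objective in Algorithm 1 at any $\tilde V$ therefore differs from $W_1(\pi_{\tilde V}(\mu',\nu'),\pi')$ by at most $C\delta_n^{1/2}$. Hence
$$W_1(\pi_{\hat V}(\mu',\nu'),\pi')\le C\delta_n^{1/2}+1/n.$$
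By Markov's inequality and (E.2), the risk of Algorithm 1 in total variation is at most
$$C\,\mathfrak m\big(Cn^{-1/(8d)}\big)+Cn^{-1/(4d)}. \tag{E.3}$$

If the supports cover $\mathcal X$, Lemma E.1 gives $\mathfrak m(\delta)\le C\delta^c$. This proves part 1 of Theorem 6.3.

In general, consider a sequence of pairs with $\delta\to0$. Along a subsequence, $q$ and $\tilde q$ converge uniformly, and $\beta,\kappa$ converge. By (E.1) and (F3), the limits satisfy the hypotheses of Lemma B.4, so they differ by a constant. Thus $\mathfrak m(\delta)\to0$ and $R_n\to0$. ∎

### E.3 The Lower Bound

We adapt the finite-rank approximation idea of Mandache [17]. Choose a small ball $B^*$ at positive distance from $S=S_1\cup S_2$. For $v\in C_c^\infty(B^*)$ with $\|v\|_{C^s}\le\rho$, write $H_v=H_0+w$ for the operator of $V_0+v$. The function $w$ is bounded and supported in $B^*$. Two applications of Duhamel's formula give
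$$e^{-TH_v}-e^{-TH_0}=-\int_0^Te^{-tH_0}we^{-(T-t)H_0}dt+\iint_{\substack{t,t'>0\\t+t'<T}}e^{-tH_0}we^{-(T-t-t')H_v}we^{-t'H_0}\,dt\,dt'.$$
For $x,y\in S$, the kernel of the right side is an integral of bounded bilinear forms in the vectors $p^0_t(x,\cdot)$ and $p^0_{t'}(y,\cdot)$. These vectors are uniformly bounded in $L^2(B^*)$.

Let $(\lambda_j,e_j)$ be the eigenpairs of $H_0$, and let $\ell$ be large.

- For $t<1/\ell$, replace $p^0_t(x,\cdot)$ by zero. The Gaussian bound makes the error in $L^2(B^*)$ at most $Ce^{-c\ell}$.
- For $t\ge1/\ell$, keep only the terms with $\lambda_j\le\ell^2$. The squared error is at most $e^{-\ell}p^0_{1/\ell}(x,x)\le Ce^{-c\ell}$.

Therefore, uniformly on $S\times S$,
$$p_{V_0+v}(x,y)-p_{V_0}(x,y)=\sum_{\lambda_j,\lambda_k\le\ell^2}M_{jk}(v)e_j(x)e_k(y)+O(e^{-c\ell}).$$
The matrix $M(v)$ is continuous in $v$ and has $m\le C\ell^{2d}$ entries.

Place $m+1$ disjoint bumps $\chi_i$ of height one and width $h=c\ell^{-2}$ in $B^*$. The functions $v=c\rho h^s\sum_i\xi_i\chi_i$ with $|\xi|_\infty=1$ are admissible. By the Borsuk–Ulam theorem, one of them satisfies $M(v)=M(-v)$.

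Take $\ell=C\log n$. By the first inequality in (E.2), the reference couplings of $V_\pm=V_0\pm v$ are within $1/(2n)$ in total variation. The laws of the two samples are then within $1/2$.

On the other hand,
$$q_{V_+}-q_{V_-}=-(\Delta-\nabla V_0\cdot\nabla)v.$$
This function vanishes outside $B^*$. The maximum principle in $B^*$ gives
$$\inf_\beta\|q_{V_+}-q_{V_-}-\beta\|_\infty\ge c\|v\|_\infty\ge c\ell^{-2s}.$$
Apply Lemma E.1 with uniform marginals in place of $\mu',\nu'$. It shows that the two couplings of uniform marginals are at $W_1$-distance at least $c\ell^{-A}$. Le Cam's two-point bound proves part 2. ∎

### E.4 The Logarithmic Upper Bound on the Sphere

Let $\eta=C\delta^c$ be the bound in (E.1), and suppose that $\ell=\log(1/\eta)$ is large. Replace $q$ by $q+\beta$. Then add a bounded constant to both potentials so that $H,\tilde H\ge1$. This changes $\kappa$ and $\eta$ by bounded factors. By (E.3), it suffices to prove
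$$\|\tilde q-q\|_\infty\le C\ell^{-1/(4d+4)}. \tag{E.4}$$
Choose concentric balls $B_1\Subset B_2\Subset B_3\Subset U$, and let $\chi$ be the indicator of $B_3$. Operator norms are taken on $L^2$.

**From one time to an interval.** Finite propagation speed and Duhamel's formula for the wave equation give $\tau_0>0$ such that
$$\big\|\chi\big(\cos(\tau\sqrt{\tilde H})-\cos(\tau\sqrt H)\big)\big\|\le C\eta,\qquad|\tau|\le\tau_0. \tag{E.5}$$
For these $\tau$, we also have $\chi\cos(\tau\sqrt{\tilde H})=\chi\cos(\tau\sqrt{\tilde H})\mathbf 1_U$. Thus the entire function
$$Z(\tau)=\chi\big[\cos(\tau\sqrt{\tilde H})e^{-T\tilde H}-\kappa\cos(\tau\sqrt H)e^{-TH}\big]\chi$$
has norm at most $C\eta$ on $[-\tau_0,\tau_0]$. The spectral theorem gives $\|Z(\tau)\|\le Ce^{(\operatorname{Im}\tau)^2/(4T)}$ everywhere.

Put $m=\lceil\ell^{3/4}\rceil$ and $r=\ell^{1/4}$. By Cauchy's estimate on the circle of radius $\sqrt m$, the Taylor polynomial of degree $m-1$ has error at most $(C|\tau|/\sqrt m)^m$ for $|\tau|\le r$. Chebyshev's growth bound for polynomials, applied to matrix elements, then yields
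$$\sup_{-r\le\tau\le r}\|Z(\tau)\|\le C\eta(Cr)^m+(Cr/\sqrt m)^m\le e^{-m}.$$

Now use the identity
$$e^{-t\lambda}=(4\pi t)^{-1/2}\int_{\mathbb R}e^{-\tau^2/(4t)}\cos(\tau\sqrt\lambda)\,d\tau. \tag{E.6}$$
It shows that $F(t)=\chi(e^{-t\tilde H}-\kappa e^{-tH})\chi$ has norm at most $Ce^{-c\sqrt\ell}$ on $[T,T+1]$.

**From an interval to the resolvent.** The function $F$ is bounded and holomorphic for $\operatorname{Re}t>0$. In this half-plane, the slit $[T,T+1]$ has harmonic measure at least $c\min(t,1/t)$ at a real point $t$. The two-constants theorem gives
$$\|F(t)\|\le Ce^{-c\ell^{1/4}}\qquad\text{for }\ell^{-1/4}\le t\le\ell^{1/4}.$$
For larger $t$, we use $\|F(t)\|\le Ce^{-t}$. For $t\le\ell^{-1/4}$, (E.5) and (E.6) give
$$\|\chi(e^{-t\tilde H}-e^{-tH})\chi\|\le C\eta+Ce^{-c/t}.$$
At $t=\ell^{-1/4}$ we have $\|\chi e^{-tH}\chi\|\ge c$. Comparing the two bounds there gives $|\kappa-1|\le Ce^{-c\ell^{1/4}}$. Integration in $t$ now yields
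$$\|\chi(\tilde H^{-1}-H^{-1})\chi\|\le\eta_1:=Ce^{-c\ell^{1/4}}.$$

**From the resolvent to the potential.** This step is Alessandrini's argument [3] after a change of coordinates. Let $u,\tilde u$ solve $Hu=0$ and $\tilde H\tilde u=0$ in $\mathcal X\setminus\bar B_1$. Choose a smooth $\psi$ that vanishes near $\bar B_1$ and equals one outside $B_2$. The functions $f=H(\psi u)$ and $\tilde f=\tilde H(\psi\tilde u)$ are supported in $B_3$. Hence
$$\Big|\int(\tilde q-q)\psi^2u\tilde u\Big|=\Big|\int\tilde f\,(H^{-1}-\tilde H^{-1})f\Big|\le C\eta_1\|u\|_{W^{1,2}}\|\tilde u\|_{W^{1,2}}. \tag{E.7}$$

Stereographic projection from the centre of $B_1$ maps $\mathcal X\setminus\bar B_1$ onto a Euclidean ball with metric $\sigma^2dx^2$. For $v=\sigma^{(d-2)/2}u$, the equation $Hu=0$ becomes
$$-\Delta v+\sigma^2\big(q-d(d-2)/4\big)v=0.$$
The left side of (E.7) becomes $|\int Kv\tilde v\,dx|$, where $K=\sigma^2\psi^2(\tilde q-q)$. The function $K$ is compactly supported and bounded in $C^1$.

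For $\zeta\in\mathbb C^d$ with $\zeta\cdot\zeta=0$ and $|\zeta|\ge C$, the construction of Sylvester and Uhlmann [22] gives solutions on the ball of the form
$$v=e^{\zeta\cdot x}(1+r_\zeta),\qquad |\zeta|\,\|r_\zeta\|_{L^2}+\|r_\zeta\|_{W^{1,2}}\le C.$$
Since $d\ge3$, for every $|\xi|\le R$ we can choose such vectors with $\zeta+\tilde\zeta=-i\xi$ and $|\zeta|=|\tilde\zeta|=\sqrt2R$. Then (E.7) gives
$$|\hat K(\xi)|\le C/R+C\eta_1e^{CR}.$$

Take $R$ to be a small multiple of $\ell^{1/4}$, so that the right side is at most $C/R$. A smooth frequency cutoff at $R_0\le R$ gives $\|K\|_\infty\le C(R_0^{-1}+R_0^d/R)$. Choosing $R_0=R^{1/(d+1)}$ proves (E.4) outside $B_2$. Inside $B_2$ it follows from (E.1). This completes the proof of Theorem 6.3. ∎
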